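# EVERY REGULAR MEASURE OF LOCATION IS ADMISSIBLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bickel and Lehmann proposed choosing among measures of location by the accuracy with which they can be estimated. We show that no regular measure can be uniformly improved in this sense. Measures are taken to be order preserving, translation equivariant and continuous at point masses. A measure is regular if it has an influence function with positive, continuous variance which satisfies a Lindeberg condition. The mean, trimmed means, median and pseudo-median are regular. If a measure ν has estimators whose asymptotic risk nowhere exceeds the asymptotic variance of a regular measure μ, then ν = μ at every distribution whose support is a bounded interval. No differentiability is asked of ν, and its estimators are arbitrary. The reason is that a regular measure can be recovered from its variance function by an explicit formula. We also bound the measures with a given guaranteed efficiency relative to μ, and show by an example that differentiability of μ cannot be omitted.

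*Key words and phrases.* Measures of location, admissibility, efficiency, robustness, influence function, least favorable family.

## 1. Conditions and main result

For symmetric distributions, all the usual estimators of location estimate the same quantity, and some are uniformly better than others. The normal scores estimator is never less efficient than the mean (Chernoff and Savage (1958), Hodges and Lehmann (1963)). Adaptive estimators are asymptotically best of all (Beran (1974), Stone (1975)).

Without symmetry each estimator has its own target. Bickel and Lehmann (1975), referred to below as BL, argued that one should then compare the targets, and prefer a measure of location which is easy to estimate. They examined three classes of measures. The best they found were robust measures whose efficiency relative to the mean is bounded below by a constant less than one.

This leaves open the basic question of their program. Is there a best measure of location? Failing that, can the mean, a trimmed mean or the median be replaced by a measure which is always at least as easy to estimate? We shall answer these questions in the negative.

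By a *measure of location* we mean a functional μ, defined at least for all distributions with bounded support, which satisfies the following conditions. We write μ(X) for μ(F) when X has distribution F.

(L1) $\mu(X)\le\mu(Y)$ whenever Y is stochastically larger than X.

(L2) $\mu(X+c)=\mu(X)+c$, and $\mu(0)=0$.

(L3) If the $F_n$ are concentrated on a fixed bounded interval and tend weakly to the point mass at x, then $\mu(F_n)\to x$.

The first two conditions follow from the axioms of BL, who also require equivariance under change of scale and reflection. The third holds for the mean and for every measure which is weakly continuous at point masses. It excludes the midrange, which on the distributions considered below can be estimated at rate 1/n. From (L1) and (L2),

$$|\mu(F)-\mu(G)|\le \sup_{0<u<1}|F^{-1}(u)-G^{-1}(u)|. \tag{1.1}$$

Let $\mathcal F[a,b]$ be the class of distributions having a continuous, strictly positive density on [a,b] and no mass elsewhere, and let $\mathcal F$ be the union of these classes. On $\mathcal F[a,b]$ we use the complete metric

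$$\rho(F,G)=\max\log(g/f)-\min\log(g/f).$$

By (1.1), $|\mu(F)-\mu(G)|\le(e^{\rho(F,G)}-1)/\min f$. Every measure of location is therefore locally Lipschitz for ρ. For continuous h, let $F^h$ denote the distribution with density proportional to $fe^h$.

**DEFINITION.** A measure μ is *regular* if the following conditions hold on every interval [a,b].

(R1) For each $F\in\mathcal F[a,b]$ there is an influence function $\psi_F\in L^2(F)$, with mean zero, such that

$$\frac{d}{dt}\mu(F^{th})\Big|_{t=0}=\int\psi_F\,h\,dF\quad\text{for all continuous }h.$$

The variance $\sigma^2(F)=\int\psi_F^2\,dF$ is positive and is continuous for ρ.

(R2) For each κ, the variables $\psi_F^2(X)/\sigma^2(F)$ are uniformly integrable over those $F\in\mathcal F[a,b]$ for which $\operatorname{Var}_F X\ge1/\kappa$ and $r\le f\le\kappa r$ for some monotone function r.

In the standard cases, $\sigma^2(F)$ is the asymptotic variance of μ evaluated at the empirical distribution, which is the quantity compared in BL. Note that $a<\mu(F)<b$ on $\mathcal F[a,b]$, since μ takes values in [a,b] and has a nonzero derivative.

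A competing measure ν may be estimated by any sequence $T_n=T_n(X_1,\dots,X_n)$. Its *risk* is

$$R(F)=\lim_{k\to\infty}\ \limsup_{n\to\infty}E_F\min\{k^2,\ n(T_n-\nu(F))^2\}. \tag{1.2}$$

If $n^{1/2}(T_n-\nu(F))$ tends in law to N(0,v), then R(F) = v. The risk is computed separately at each F, so superefficient estimators are allowed.

**THEOREM 1.** *Let μ be a regular measure of location with variance σ². Let ν be any measure of location, estimated with risk R.*

*1. For every $F\in\mathcal F[a,b]$,*

$$\sup_{h\uparrow}\frac{R(F^h)}{\sigma^2(F^h)}\ge\left[\frac{b-\nu(F)}{b-\mu(F)}\right]^2,\qquad \sup_{h\downarrow}\frac{R(F^h)}{\sigma^2(F^h)}\ge\left[\frac{\nu(F)-a}{\mu(F)-a}\right]^2. \tag{1.3}$$

*The suprema are over polynomials which are respectively nondecreasing and nonincreasing on [a,b].*

*2. Suppose that $R\le\sigma^2$ at every member of $\mathcal F$ whose log density is a polynomial. Then ν(F) = μ(F) for every F whose support is a bounded interval, and for every F at which both measures are weakly continuous.*

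If ν(F) ≠ μ(F), one of the right hand sides in (1.3) exceeds one. Thus whenever ν differs from μ at F, it is strictly harder to estimate than μ at some monotone reweighting of F. It is in this sense that every regular measure is *admissible*.

The closest earlier results known to us are the comparisons in BL, in particular their Theorem 5 on pairs of weighted quantile averages. Doksum (1975) determined the possible values of measures of location at a given distribution. Later studies of variance under asymmetry, such as Collins (1986) and Fraiman, Yohai and Zamar (2001), work within particular classes of estimators. Dudley, Sidenko and Wang (2009) adopt the viewpoint of BL but give up (L1).

Our proof draws on several known ideas. Moving in the direction of the influence function is Stein's (1956) least favorable family; see also DiCiccio and Romano (1990). Hodges and Lehmann (1951) proved admissibility, for a fixed parameter, by integrating the information inequality. In analysis, results stating that the size of a gradient and suitable boundary values determine a function are known from eikonal equations (Ishii (1987)) and from metric slopes (Daniilidis and Salas (2022)). What has to be shown here is that the order condition carries a nearly least favorable path all the way to a point mass, where all measures of location agree.

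## 2. Some examples

We first show that regularity holds for the familiar measures. Write $Q=F^{-1}$ and, for $F\in\mathcal F$, $q=Q'=1/f(Q)$.

**THEOREM 2.** *The following measures are regular.*

(A) *The weighted quantile averages $\int Q\,dK$, where K is a distribution on (0,1) having a bounded density, possibly zero, near 0 and near 1.*

(B) *The pseudo-median, that is, the median of $\frac12(X_1+X_2)$.*

(C) *The M-measures $\sup\{\theta:\int\chi(x-\theta)\,dF(x)>0\}$, where χ is continuous, nondecreasing and vanishes only at 0.*

*Moreover, for any measure of location μ there are regular measures converging to μ at every F whose support is a bounded interval. They can be chosen to satisfy the axioms of BL if μ does.*

**PROOF.** Conditions (L1)–(L3) are immediate. In each case we verify (R2) by bounding $|\psi_F|/\sigma(F)$. All constants may depend on μ, a, b and κ.

(A) Let $d\omega=q\,dK$. Differentiation of the quantiles of $F^{th}$ gives $\psi_F(Q(u))=\omega(0,u]-\text{const}$, and (R1) follows. For $\delta<\frac12$,

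$$|\psi_F|\le\omega(0,1),\qquad \sigma^2(F)\ge\tfrac12\delta\,\omega[\delta,1-\delta]^2.$$

It is therefore enough to bound $\omega(0,\delta)$ and $\omega(1-\delta,1)$ by multiples of $\omega[\delta,1-\delta]$, for one small δ.

By reflection we may suppose that r is nondecreasing, so that $q(u')\le\kappa q(u)$ for $u\le u'$. This gives

$$\omega(1-\delta,1)\le\kappa\,\omega[\delta,1-\delta]/K[\delta,1-\delta].$$

If K has no mass near 0, we are finished. Otherwise $\omega(0,\delta)$ is bounded, because K has a bounded density there and $\int q=b-a$. The lower bound on the variance gives $u_0,c>0$ with $Q(1-u_0)-Q(u_0)\ge c$. Hence $q\ge c/\kappa$ on $[0,u_0]$. Taking δ so small that $K[\delta,u_0]>0$, we find that $\omega[\delta,1-\delta]$ is bounded below.

(B) If θ is the pseudo-median, implicit differentiation gives

$$\psi_F(x)=\frac{\frac12-F(2\theta-x)}{\int f(2\theta-y)f(y)\,dy},$$

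and (R1) holds. The variable $Y=F(2\theta-X)$ lies in [0,1] and has mean ½. If $Q(\frac13)+Q(\frac23)\le2\theta$, then $Y\ge\frac23$ with probability at least ⅓. Otherwise $Y\le\frac13$ with probability at least ⅓. In either case $\operatorname{Var}Y\ge1/108$.

(C) Here $\psi_F(x)=\chi(x-\theta)/\int f(\theta+y)\,d\chi(y)$. The denominator is positive, and it is continuous because dχ has no atoms. The numerator is bounded. Its second moment is bounded below when $\operatorname{Var}X\ge1/\kappa$.

For the last assertion, let $\hat F_m$ be the empirical distribution of m observations and put

$$\mu_m(F)=(1-m^{-1})E_F\,\mu(\hat F_m)+m^{-1}E_FX.$$

This measure inherits the order and equivariance properties of μ. By (1.1), $\mu(\hat F_m)$ is a continuous function of the observations, which gives (L3) and the differentiability in (R1). The influence function of the first term is nondecreasing and bounded by m(b−a), so it has nonnegative covariance with X. Thus $\sigma^2\ge m^{-2}\operatorname{Var}X$, and $\mu_m$ is regular. When the support of F is a bounded interval, $\hat F_m^{-1}\to F^{-1}$ uniformly with probability one. Hence $\mu_m(F)\to\mu(F)$ by (1.1). □

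Class (A) contains the mean, the median and all trimmed means. Class (C) contains the M-measures with $\chi(x)=|x|^\alpha\operatorname{sgn}x$, α > 0, singled out in BL. Since symmetry under reflection is not required, quantiles, expected shortfall and expectiles are also included.

## 3. Recovering a measure from its variance

In this section μ is regular and [a,b] is fixed. A *segment* is a family $F^{th}$, 0 ≤ t ≤ 1, and its *length* is

$$\int_0^1\sigma(F^{th})\,[\operatorname{Var}_{F^{th}}h]^{1/2}\,dt. \tag{3.1}$$

This is length in the Fisher information metric, weighted by σ. A *rising polygon* is a finite chain of segments in each of which h is continuous and nondecreasing.

If g/f is nondecreasing, let D(F,G) be the infimum of the lengths of the rising polygons from F to G. Otherwise put D(F,G) = ∞. The function D satisfies the triangle inequality and depends on μ only through σ. By (R1) and the Schwarz inequality,

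$$\mu(G)-\mu(F)\le D(F,G). \tag{3.2}$$

**THEOREM 3.** *If μ is regular and $F\in\mathcal F[a,b]$, then*

$$\mu(F)=b-\sup_{a<x<b,\ p>0}\ \inf\{D(F,G):G(x)\le p\}. \tag{3.3}$$

*In particular, the variance function of a regular measure determines the measure on $\mathcal F$.*

For the mean, the shortest path is $F^{th}$ with h(x) = x and 0 ≤ t < ∞, and (3.3) reduces to $b-E_FX=\int_0^\infty\operatorname{Var}_{F^{th}}X\,dt$. In general the direction must change along the way. The proof rests on two lemmas.

**LEMMA 1.** *The function $\psi_F$ agrees almost everywhere with a nondecreasing function.*

**PROOF.** Let φ be a continuous probability density with small support, and let $y_1<y_2$ be such that both translates below are supported in (a,b). Define h by

$$hf=\varphi(\cdot-y_2)-\varphi(\cdot-y_1).$$

For small t > 0, the density (1+th)f defines a distribution which is stochastically larger than F and is at ρ-distance $O(t^2)$ from $F^{th}$. By (L1) and the local Lipschitz property, $\int\psi_Fh\,dF\ge0$. Thus the local averages of $\psi_F$ formed with φ are nondecreasing. Now let the support of φ shrink to 0. □

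**LEMMA 2.** *Let $F\in\mathcal F[a,b]$, a < x < b, 0 < p < F(x) and δ > 0. There exists $G\in\mathcal F[a,b]$ such that g/f is nondecreasing, G(x) = p, and*

$$D(F,G)\le(1+\delta)[\mu(G)-\mu(F)]. \tag{3.4}$$

**PROOF.** Let $\mathcal C$ be the set of $G\in\mathcal F[a,b]$ with g/f nondecreasing and $G(x)\ge p$. For such G,

$$g/f\le1/(1-F(x))\quad\text{on }[a,x]. \tag{3.5}$$

So G has mass at least p on which its density is at most $B=\max f/(1-F(x))$, and its variance is at least $p^3/(12B^2)$. Also, g is within the factor $\max f/\min f$ of a monotone function. Hence (R2) applies to $\mathcal C$.

Choose $0<\eta\le\frac12$ with $(1+\delta)(1-\eta)>1+\eta$. By (R2) there is an M such that, for every $G\in\mathcal C$, truncation at ±M changes $\psi_G/\sigma(G)$ by at most η/2 in $L^2(G)$. By Lemma 1 the truncated function is nondecreasing. Smoothing it, we obtain a continuous nondecreasing $h=h_G$ with

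$$|h|\le M,\qquad\|h-\psi_G/\sigma(G)\|_{L^2(G)}\le\eta.$$

Consequently

$$\int\psi_Gh\,dG\ge(1-\eta)\sigma(G),\qquad1-\eta\le(\operatorname{Var}_Gh)^{1/2}\le1+\eta. \tag{3.6}$$

The essential point is that a step in such a direction moves mass across x at a rate which does not depend on G. Put

$$L(G)=\log\frac{1-G(x)}{G(x)},\qquad v(u)=\int_u^1[h(G^{-1}(s))-E_Gh]\,ds.$$

Since h is nondecreasing, v is concave, and it vanishes at 0 and 1. Its maximum is

$$\tfrac12E_G|h-E_Gh|\ge\frac{\operatorname{Var}_Gh}{4M}\ge\frac1{16M}.$$

By concavity, $v(u)\ge u(1-u)/(16M)$. Taking u = G(x) gives

$$\frac d{dt}L(G^{th})\Big|_{t=0}=E_G(h\mid X>x)-E_G(h\mid X\le x)=\frac{v(u)}{u(1-u)}\ge\frac1{16M}. \tag{3.7}$$

To join the steps we use the ordering argument of Brezis and Browder (1976). Write $G\preceq G'$ if g′/g is nondecreasing and

$$\rho(G,G')\le33M^2[L(G')-L(G)],\qquad D(G,G')\le(1+\delta)[\mu(G')-\mu(G)]. \tag{3.8}$$

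This relation is reflexive and transitive. Starting from $G_0=F$, choose $G_{j+1}\in\mathcal C$ with $G_j\preceq G_{j+1}$ and

$$L(G_{j+1})\ge\sup\{L(G'):G'\in\mathcal C,\ G_j\preceq G'\}-2^{-j}. \tag{3.9}$$

The numbers $L(G_j)$ are nondecreasing and bounded by $\log[(1-p)/p]$. By (3.8), the $G_j$ form a Cauchy sequence, with a limit $G\in\mathcal C$.

Each ratio $g/g_k$ is nondecreasing. The length of the single segment from $G_k$ to G tends to zero, because σ is bounded near G. Hence $D(G_k,G)\to0$, and passage to the limit in (3.8) shows that $G_j\preceq G$ for every j. It follows from (3.9) that

$$L(G')\le L(G)\quad\text{whenever }G'\in\mathcal C\text{ and }G\preceq G'. \tag{3.10}$$

Suppose that G(x) > p, and let $G'=G^{th}$ with $h=h_G$ and t > 0 small. Then $G'\in\mathcal C$. Since $\rho(G,G')\le2Mt$, (3.7) gives the first inequality in (3.8). By (3.6) and the continuity of σ,

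$$D(G,G')\le(1+\eta)\sigma(G)t+o(t),\qquad\mu(G')-\mu(G)\ge(1-\eta)\sigma(G)t+o(t).$$

As σ(G) > 0, the choice of η gives the second inequality in (3.8). But L(G′) > L(G), which contradicts (3.10). Therefore G(x) = p, and (3.4) follows from $F\preceq G$. □

**PROOF OF THEOREM 3.** By Lemma 2 and μ(G) ≤ b, each infimum in (3.3) is at most b − μ(F). By (3.2), it is at least $\inf\{\mu(G):G(x)\le p\}-\mu(F)$. This last quantity tends to b − μ(F) as x ↑ b and p ↓ 0, by (L3). □

## 4. Estimation

To bring in the competitor ν, we need an information inequality which requires only pointwise bounds on the risk. The following is an integrated form of the principle that superefficiency is confined to null sets (Le Cam (1953), Bahadur (1964)).

**LEMMA 3.** *Let h be bounded and $F_t=F^{th}$, 0 ≤ t ≤ 1. Suppose that $\gamma(t)=\nu(F_t)$ is Lipschitz and that $R(F_t)\le s^2(t)$, where s ≥ 0 is continuous. Then*

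$$|\nu(F_1)-\nu(F_0)|\le\int_0^1s(t)\,[\operatorname{Var}_{F_t}h]^{1/2}\,dt. \tag{4.1}$$

**PROOF.** Fix k > 0 and put

$$Y=k\tanh\{n^{1/2}(T_n-\gamma(t))/k\},\qquad m_n(t)=E_tY,\qquad r_n(t)=E_tY^2.$$

Then $|m_n|\le k$, $r_n\le k^2$, and $\limsup_nr_n(t)\le s^2(t)$. The function $m_n$ is absolutely continuous, and for almost all t,

$$m_n'(t)=E_t\Big[Y\sum_{i=1}^n(h(X_i)-E_th)\Big]-n^{1/2}\gamma'(t)\,[1-r_n(t)/k^2].$$

The first term is at most $[n\,r_n(t)\operatorname{Var}_th]^{1/2}$ in absolute value. If Λ is a Lipschitz constant for γ, integration gives

$$|\gamma(1)-\gamma(0)|\le\int_0^1[r_n(t)\operatorname{Var}_th]^{1/2}dt+\frac\Lambda{k^2}\int_0^1r_n(t)\,dt+\frac{2k}{n^{1/2}}.$$

Let n → ∞, using Fatou's lemma for the bounded functions $r_n$. Then let k → ∞. □

**PROOF OF THEOREM 1.** 1. Let A² be the first supremum in (1.3), which we may suppose finite. Consider a rising polygon starting at F whose increments h are polynomials. Each of its points is one of the distributions entering the supremum. By Lemma 3 with s = Aσ, the change of ν along the polygon is at most A times its length.

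The same is true of every rising polygon starting at F. Indeed, the Bernstein polynomials of a continuous nondecreasing function are nondecreasing and converge to it uniformly, and both ν and σ are continuous for ρ. Thus

$$\nu(G)-\nu(F)\le A\,D(F,G). \tag{4.2}$$

For the distribution G of Lemma 2, this gives

$$\nu(G)-\nu(F)\le A(1+\delta)[b-\mu(F)].$$

Let x ↑ b, p ↓ 0 and δ ↓ 0. Then ν(G) → b by (L3), so that $b-\nu(F)\le A[b-\mu(F)]$. This is the first inequality of (1.3). The second follows by applying the first to the measures −μ(−X) and −ν(−X).

2. If log f is a polynomial, so are the log densities of all the $F^h$ in (1.3). Both suprema are then at most one, and ν(F) = μ(F). By the Weierstrass theorem and continuity for ρ, equality holds throughout $\mathcal F$.

If the support of F is a bounded interval, its quantile function is continuous on [0,1]. It is then a uniform limit of polynomials with positive derivative, and these are quantile functions of members of $\mathcal F$. Equality at F follows from (1.1). The last assertion holds because $\mathcal F$ is weakly dense. □

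**REMARKS.**

(1) The polygons supplied by Lemma 2 depend only on μ and not on the competitor. To obtain ν = μ on $\mathcal F$, we used only that ν satisfies (L3) and is locally Lipschitz for ρ. Competitors with these two properties therefore cannot improve on μ even if they violate (L1).

(2) Take F to be uniform in (1.3). One of the right hand sides is at least one, and the densities of the $F^h$ are monotone. Hence no measure has efficiency bounded below by a constant greater than one, relative to a regular measure, even on the unimodal members of $\mathcal F$.

(3) BL suggested that superefficiency might be excluded by continuity of the asymptotic variance. For regular μ this follows from Lemma 3. Take ν = μ, and suppose R is finite and upper semicontinuous for ρ at F. Applying (4.1) to short segments gives $|\int\psi_Fh\,dF|^2\le R(F)\operatorname{Var}_Fh$ for every continuous h. Hence $R(F)\ge\sigma^2(F)$.

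The densities in $\mathcal F$ jump at the ends of their support. For the standard measures and robust competitors, these jumps play no part.

**COROLLARY 1.** *Let μ be the mean, a trimmed mean, the median or the pseudo-median. Let ν be defined and satisfy (L1)–(L3) on all distributions, and be weakly continuous at the members of $\mathcal F$. If ν ≠ μ somewhere on $\mathcal F$, then $R>\sigma^2$ at some distribution with a positive, infinitely differentiable density and finite Fisher information.*

**PROOF.** Suppose not. Take a polygon with polynomial increments starting at $F\in\mathcal F[a,b]$. Extend its increments to smooth functions with compact support, and start it instead at $F*N(0,\epsilon^2)$. All points of the new polygon have densities of the stated kind.

For these distributions, $\min(F_t,1-F_t)/f_t$ is bounded, and $|\partial F_t/\partial t|\le2\sup|h|\min(F_t,1-F_t)$. The quantiles, and therefore ν, are thus Lipschitz in t, and Lemma 3 applies with s = σ.

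As ε → 0, the densities converge in $L^2$ and uniformly on compact subsets of (a,b), and their second moments converge, all uniformly in t. By the formulas of Section 2, the length of the new polygon tends to that of the old. The values of ν at the end points converge as well. We obtain (4.2) with A = 1, and its reflected form. As before, ν = μ on $\mathcal F$, which is a contradiction. □

## 5. Guaranteed efficiency and robustness

Since no competitor can be uniformly better, it is natural to ask what can be gained by accepting a bounded loss. Let the *guaranteed efficiency* of ν relative to μ be

$$e=\inf_{F\in\mathcal F}\sigma^2(F)/R(F).$$

**THEOREM 4.** *Let μ be regular. Then e ≤ 1. Suppose that $e\ge1/A^2$ with $1\le A<\infty$. If the support of X is a bounded interval, then for every t,*

$$t-A[t-\mu(X\wedge t)]\le\nu(X)\le t+A[\mu(X\vee t)-t]. \tag{5.1}$$

**PROOF.** That e ≤ 1 follows from (1.3), as does the inequality $\nu(F)-a\le A[\mu(F)-a]$ for $F\in\mathcal F[a,b]$. By the approximation used in the proof of Theorem 1, the latter extends to every distribution whose support is an interval [a,b]. Apply it to X ∨ t, whose left end point a is at least t. Since A ≥ 1,

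$$\nu(X)\le\nu(X\vee t)\le a+A[\mu(X\vee t)-a]\le t+A[\mu(X\vee t)-t].$$

The lower bound follows by reflection. □

**COROLLARY 2.** *Let $\mu=\int Q\,dK$ be as in Theorem 2(A), and let the support of F be a bounded interval.*

*1. If K is concentrated on [α, 1−α] and e > 0, then $Q(\alpha)\le\nu(F)\le Q(1-\alpha)$. In particular, a measure with positive guaranteed efficiency relative to the median equals the median at F.*

*2. If K is continuous, $e\ge1/A^2$, K(u) = 1/A and K(u′) = 1 − 1/A, then*

$$A\int_0^uQ\,dK\le\nu(F)\le A\int_{u'}^1Q\,dK. \tag{5.2}$$

*Both bounds are attained by measures with $e\ge1/A^2$.*

**PROOF.** In (5.1) take t = Q(α) and t = Q(1−α) for part 1, and t = Q(u) and t = Q(u′) for part 2.

The two bounds in (5.2) are themselves weighted quantile averages, with weights at most A dK. Their natural estimators are asymptotically normal on $\mathcal F$. As in Theorem 5 of BL, each increment of their influence functions is at most A times the corresponding increment for μ. Their variances are therefore at most $A^2\sigma^2$. □

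Part 1 shows that robustness is inherited: any positive guarantee relative to a trimmed mean confines ν between the trimming quantiles. When μ is the mean, the bounds in (5.2) are one-sided trimmed means, and the Schwarz inequality gives

$$|\nu(X)-EX|\le[(A-1)\operatorname{Var}X]^{1/2}.$$

For example, a measure with guaranteed efficiency .95 lies within .17 standard deviations of the mean at these distributions.

The same paths give the exact cost of protection against outliers. Say that ν *resists a fraction α* if, for each β < α, $|\nu(F)-t|$ is bounded over all t and all F of bounded support with $F[t-1,t+1]\ge1-\beta$.

**THEOREM 5.** *Let $\mu=\int Q\,dK$ be as in Theorem 2(A), with K continuous, and let 0 < α < ½. If ν resists a fraction α, then*

$$e\le[K(1-\alpha)-K(\alpha)]^2.$$

*When the right hand side is positive, equality is attained by conditioning K on [α, 1−α].*

**PROOF.** Suppose $e=1/A^2>0$, and fix 0 < β < α. For large b, choose $F\in\mathcal F[0,b]$ with masses 1 − β − 1/b, 1/b and β on [0,1], [1,b−1] and [b−1,b] respectively. Let G be given by Lemma 2 with x = b − 1 and p = β. By (3.5), $G[1,b-1]\le1/(\beta b)$. As b → ∞, therefore,

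$$\nu(G)-\nu(F)=b+O(1),\qquad\mu(G)-\mu(F)=b[K(1-\beta)-K(\beta)]+o(b).$$

By (3.4) and (4.2), $1\le A(1+\delta)[K(1-\beta)-K(\beta)]$. Let δ ↓ 0 and β ↑ α.

The conditioned measure lies between Q(α) and Q(1−α), so it resists a fraction α. Its efficiency is bounded below as in the preceding proof. □

Thus the bounds $(1-2\alpha)^2$ and $[(1-2\alpha)/(1-2\beta)]^2$, which BL obtained for the α-trimmed mean relative to the mean and to a less heavily trimmed mean, cannot be improved by any equally resistant measure.

## 6. A measure which can be improved

Differentiability of μ is needed for admissibility. We give two measures satisfying (L1)–(L3), though not scale equivariant, such that the natural estimator of one has risk nowhere larger than that of the other, and somewhere smaller.

Let θ be the M-measure with χ = tanh. Put $Y=\tanh(X-\theta)$, $m_j=EY^j$ and $m=(m_2,m_3,m_4)$. Along X + sZ, with Z ≥ 0 bounded, differentiation in s gives

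$$\dot\theta=\frac{E[(1-Y^2)Z]}{E(1-Y^2)},\qquad|\dot m_j|\le2j\,E[(1-Y^2)Z]\le8\dot\theta.$$

Hence θ + Φ(m) is a measure of location whenever Φ(0) = 0 and Φ has Lipschitz constant at most ⅛ for the maximum norm.

The natural estimators of θ and m are jointly asymptotically normal. Their influence functions are uniformly bounded while $m_2$ stays away from 1. Those of θ and $m_2$ are

$$\psi_\theta=Y/(1-m_2),\qquad\psi_2=Y^2-m_2+2m_3\psi_\theta.$$

Let $m^*$ be the value of m at some symmetric $F^*\in\mathcal F$. The two differences

$$\operatorname{Var}(\psi_\theta\pm\tfrac18\psi_2)-\operatorname{Var}\psi_\theta$$

are continuous functions of m, and both equal $(m_4^*-m_2^{*2})/64>0$ at $m^*$. Let w ≥ 0 be a smooth function with $w(m^*)>0$. Take its support so small that it excludes 0 and that both differences are bounded away from zero on it. Define

$$\mu=\theta+\tfrac18m_2^*-\tfrac18|m_2-m_2^*|,\qquad\nu=\theta+\tfrac18m_2^*-\tfrac18\max\{|m_2-m_2^*|,\ \epsilon w(m)\}.$$

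For small ε, both are measures of location. Also, on the support of w, the variance of $\theta-\frac18\epsilon w(m)$ is smaller than each of $\operatorname{Var}(\psi_\theta\pm\frac18\psi_2)$.

Where two smooth branches meet, the limit law of the natural estimator is that of $\min(Z_1,Z_2)$, with $(Z_1,Z_2)$ centered normal. By symmetry its second moment is $\frac12(EZ_1^2+EZ_2^2)$. It follows that ν has strictly smaller risk than μ wherever w > 0 and $|m_2-m_2^*|\le\epsilon w$, and in particular at $F^*$. Elsewhere the two limit laws coincide, since the gradient of w vanishes at its zeros.

## 7. Conclusion

Under symmetry, efficiency leads to a best estimator. Without symmetry, it does not put any regular measure of location uniformly ahead of another, and it leaves every one of them admissible. A preference must therefore rest on something further, such as robustness, interpretation, or a restriction on the distributions. Theorems 4 and 5 describe what a bounded loss of efficiency permits.

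Two questions are left open. We do not know whether (R2) can be removed when (R1) is retained. Nor have we determined which measures remain admissible over narrower classes, such as the unimodal distributions, for which Remark (2) excludes only improvement by a fixed factor.
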